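\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\sD}{\mathsf D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}

\title{\bf Smoothed Correlators for Multi-Well\\ Multi-Matrix Models:\\
Non-Commuting Wells at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of several Hermitian $N\times N$ matrices with weight $\exp(-N\Tr(V/T+W))$ are studied. Here $V$ is a confining non-commutative polynomial. Its ground states are assumed to be the direct sums of finitely many irreducible matrix tuples, the wells, and to be non-degenerate uniformly in $N$. The self-adjoint polynomial $W$ is arbitrary with $\deg W\le\deg V$, and $T$ is small but independent of $N$. Neither convexity nor a reduction to eigenvalues is assumed. The planar limit is proved to exist. Let $d$ be the greatest common divisor of the sizes of the wells. When $d$ divides $N$, the matrices are shown to lie near a ground state in operator norm, the multiplicities of the wells are asymptotically a discrete Gaussian vector, and the partition function contains a theta function. Traces fluctuate as the sum of a Gaussian and a discrete Gaussian. For $k$ wells permuted transitively by a symmetry the smoothed correlator depends on $N/d$ modulo $k$, which extends the odd--even effect of Br\'ezin and Deo. When $d$ does not divide $N$, a bounded, non-zero number of outliers is found.
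\end{abstract}

\section{Introduction}

Random matrices describe disordered conductors, random surfaces and gauge theories, and in these uses one expects the large $N$ limit to forget the arithmetic of $N$. This is the case for one matrix with a connected spectrum, where the smoothed two-point correlator depends only on the end points \cite{AJM,BZ}. Br\'ezin and Deo \cite{BD} found that it fails in a symmetric double well. The large $N$ equations then fix the correlator only up to a constant. Orthogonal polynomials give one value of this constant for even $N$ and another for odd $N$, and neither is the value obtained from loop equations \cite{AA}. They asked whether the symmetry is spontaneously broken, and what becomes of methods which remove a row and a column \cite{BZJ}.

For one matrix the puzzle is now understood. Bonnet, David and Eynard \cite{BDE} traced it to the integrality of the number of eigenvalues in each cut, and Eynard \cite{E} proposed an expansion to all orders. Proofs are due to Pastur \cite{P}, Shcherbina \cite{S}, and Borot and Guionnet \cite{BG}, with extensions to many-body interactions \cite{BGK} and discrete ensembles \cite{BGG}. All these proofs start from a gas of particles on the line.

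With several matrices and a general interaction there is no such gas, and it is not clear what a filling number should count. The $1/N$ expansion is known near the Gaussian model \cite{GM,M}, and the planar limit is known under convexity assumptions \cite{GS}. Weakly coupled one-cut matrices are treated in \cite{FG}. The closest earlier work is that of Guionnet and Maurel-Segala \cite{GMlow} on potentials $V/T+W$ with $T$ small. They prove tightness under confinement conditions, show that limit points solve the loop equations, and analyse particular $V$, chiefly sums of one-matrix potentials and the squared commutator. To our knowledge the fluctuations had not been determined for any strongly coupled multi-well model without an eigenvalue representation.

We determine them for every confining $V$ with finitely many uniformly non-degenerate wells, at small fixed $T$. The precise hypotheses are (H1) and (H2) of Section 2. A well is an irreducible tuple of $d_a\times d_a$ matrices, which need not commute, and its filling number $n_a$ is its multiplicity. Suppose that $d=\gcd(d_a)$ divides $N$. We prove that $n$ is asymptotically a discrete Gaussian on the lattice $\sum_a d_an_a=N$, and that for self-adjoint polynomials $P,P'$
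\begin{equation}\label{main}
\langle\Tr P\,\Tr P'\rangle_c
=\mathcal C(P,P')+\sum_{a,b}\partial_a\tau(P)\,\partial_b\tau(P')\,\langle n_an_b\rangle_c+o(1).
\end{equation}
Here $\tau$ is the planar limit, $\partial_a$ differentiates it with respect to $n_a/N$, and $\mathcal C$ is the correlator at fixed filling. The matrix $\langle n_an_b\rangle_c$ takes the place of the constant of \cite{BD}. Non-commuting wells also produce an effect with no one-matrix analogue. If $d>1$, all normalized traces converge, but the operator norms of some polynomials do not.

The main difficulty is to show that $n$ is defined at all. An estimate at order $N^2$ leaves room for defects on a positive fraction of the $N$ dimensions. The energy of a single defect is also far below the total thermal energy. We show that a typical configuration cannot be improved much by a perturbation of any given rank. We then show that all defects can be removed together by a perturbation whose rank exceeds their number by at most a power of $\log(1/T)$. This is a Peierls argument in which rank plays the part of contour length.

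The remaining steps adapt known ideas. The gauge fixing is a rigorous multi-matrix version of the one used formally by Dijkgraaf, Gukov, Kazakov and Vafa \cite{DGKV}. The loop equations are solved by the method of \cite{GM,M}, and the sum over fillings is that of \cite{BDE}.

Section 2 sets up the model. Section 3 confines the matrices to the wells. Section 4 treats a fixed filling to all orders in $1/N$. Section 5 sums over fillings and contains the main result, Theorem~\ref{sum}. Section 6 turns to the dependence on the residue of $N$. Two deterministic lemmas are proved in the appendices.

\section{Notation, Conventions}

Let $\mathcal P=\mathbb C\langle x_1,\dots,x_m\rangle$, with $x_i^*=x_i$. For a tuple $X$ of matrices, $\|X\|$ is the largest operator norm of a component, $\rank X$ is the largest rank, and $|X|^2=\sum_i\Tr X_i^*X_i$. We write $\tr=N^{-1}\Tr$. The cyclic gradient is defined by $d\Tr V(X)[Y]=\sum_i\Tr(Y_i\nabla_iV(X))$.

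Fix self-adjoint $V,W\in\mathcal P$ with $\deg W\le\nu=\deg V$, where $\nu\ge2$ is even. On Hermitian $m$-tuples of size $N$ we consider
\begin{equation}\label{model}
\PP(dX)=\frac1{Z_N}e^{-NE(X)/T}dX,\qquad E(X)=\Tr\big(V(X)+TW(X)\big).
\end{equation}
Averages are written $\langle\cdot\rangle$.

The \emph{wells} are pairwise inequivalent irreducible Hermitian $m$-tuples $A_1,\dots,A_k$, of sizes $d_1,\dots,d_k$. Put $d=\gcd(d_a)$. Evaluation at the wells maps $\mathcal P$ onto $\mathfrak A=\bigoplus_a\Mat(d_a,d_a)$. Its kernel $I$ has finite codimension, so it is finitely generated as a two-sided ideal. Fix generators $R=(R_j)$. A \emph{vacuum} with \emph{filling} $n$ is a unitary conjugate of
\[
A(n)=\bigoplus_aA_a\otimes1_{n_a}.
\]
The vacua are exactly the Hermitian solutions of $R(X)=0$. We assume the following, with constants independent of the size $N\ge1$ of the Hermitian tuple $X$.

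\medskip
\noindent{\bf(H1) Confinement.} $\Tr V(X)\ge c\sum_i\Tr X_i^\nu-CN$ and $\|\nabla V(X)\|\ge c\|X\|^{\nu-1}-C$.

\smallskip
\noindent{\bf(H2) Non-degenerate wells.} $\Tr V(A_a)=0$ for all $a$, and for each $\kappa$ there is $c_\kappa>0$ such that
\[
\Tr V(X)\ge c_\kappa|R(X)|^2\qquad\text{whenever }\|X\|\le\kappa .
\]

Condition (H2) does not depend on the choice of $R$. Every finite set of wells occurs. Indeed one may take $V=\sum_jR_j^*R_j+\sum_i\pi_i(x_i)^2$, where the $\pi_i$ are real monic polynomials of a common large degree and $\pi_i$ vanishes on the spectra of the $i$-th components of the wells.

Two quartic examples are
\begin{align}
V_-&=(x^2-1)^2+(y^2-1)^2-(xy-yx)^2,\label{Vm}\\
V_+&=(x^2-1)^2+(y^2-1)^2+(xy+yx)^2.\label{Vp}
\end{align}
The first has the four wells $(\pm1,\pm1)$. The second has a single well, a pair of Pauli matrices. Both have the form $\sum R_j^*R_j$. To check the gradient bound, let $Xv=\lambda v$ with $|v|=1$ and $|\lambda|=\|X\|$. The cubic part of $\nabla_xV_\pm$ has expectation $4\lambda^3+4(Yv,(\lambda\pm X)Yv)$ in the vector $v$, and the two terms have the same sign.

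Constants $C,c>0$ depend only on $V$, on $R$, on a bound for the coefficients of $W$, and on any test polynomials present. The phrase ``$T$ small'' means $T\le T_0$, where $T_0$ depends on the same data but not on test polynomials. The results therefore cover an open set of potentials $V/T+W$ of degree at most $\nu$. We let $N\to\infty$ at fixed $T$, and error terms in $N$ may depend on $T$.

We need some linear algebra at a vacuum $X_0$. Call a linear map between tuples \emph{elementary} if each component is a finite sum of terms $Y\mapsto p(X_0)Y_ip'(X_0)$, with polynomials $p,p'$ independent of $X_0$ and $N$. Such a map increases $\|\cdot\|$, $|\cdot|$ and the rank by at most a constant factor. At $X_0=A(n)$ a matrix splits into blocks in $\Mat(d_a,d_b)\otimes\Mat(n_a,n_b)$. Since $\mathcal P\to\mathfrak A$ is onto, the elementary maps are exactly the maps $\bigoplus_{a,b}\Phi_{ab}\otimes\mathrm{id}$ with $\Phi_{ab}$ independent of $n$. In particular the pseudo-inverse $\Phi^+$ of an elementary map is elementary.

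Three elementary maps will be used:
\[
\sD h=([X_{0,i},h])_i,\qquad \sH Y=d(\nabla V)(X_0)[Y],\qquad \sL Y=dR(X_0)[Y].
\]
By (H2), $\nabla V(X_0)=0$ and the Hessian $\sH$ is non-negative. Moreover
\begin{equation}\label{kernels}
\ker\sH=\ker\sL=\Ran\sD,\qquad\text{and hence}\qquad \sL=\sL\sH^+\sH .
\end{equation}
Indeed, unitary invariance gives $\Ran\sD\subset\ker\sH$, and (H2) gives $\ker\sH\subset\ker\sL$. If $\sL Y=0$, the derivation $f\mapsto df(X_0)[Y]$ vanishes on $I$. It is then a derivation of $\mathfrak A$ into a bimodule, and every such derivation is inner. Thus $Y\in\Ran\sD$.

\section{The Wells}

A \emph{padded vacuum} of size $N$ is a unitary conjugate of $A(n)\oplus0$, where the zero block has size $N\bmod d$. Given $X$, let $\rho(\eta)$ be the total number of singular values of the matrices $R_j(X)$ which exceed $\eta$. It counts the defects of strength greater than $\eta$.

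\begin{theorem}\label{loc}
Assume (H1) and (H2). There are constants $\delta>0$ and $C_0\ge1$ such that, for $T$ small and $N$ large, with probability at least $1-Ce^{-N}$,
\[
X=X_0+Y+\Delta,\qquad X_0\text{ a padded vacuum},\quad \|Y\|\le C_0\sqrt T,\quad\|\Delta\|\le C.
\]
If $d$ divides $N$, then $\Delta=0$. Otherwise $\rank\Delta\le(\log\frac1T)^C$ and $1\le\rho(\delta)\le C$. Each moment of $\|X\|$ is bounded uniformly in $N$.
\end{theorem}

The proof uses the following deterministic fact, established in Appendix A.

\begin{lemma}\label{stab}
For each $\kappa$ there are $\bar\eta,C>0$ with the following property. If $N$ is large, $X$ is Hermitian with $\|X\|\le\kappa$, and $0<\eta\le\bar\eta$, then $X=X_0+Y+\Delta$, with $X_0$ a padded vacuum, $Y$ and $\Delta$ Hermitian, and
\[
\|Y\|\le C\eta,\qquad\|\Delta\|\le C,\qquad\rank\Delta\le C\rho(\eta).
\]
If $\rho(\eta)=0$, then $d$ divides $N$.
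\end{lemma}

We write $B=O(\eta;\rho)$ if $B$ is the sum of a term of norm at most $C\eta$ and a term of rank at most $C\rho$.

\begin{proof}[Proof of Theorem \ref{loc}]
The integral $Z_N$ converges for small $T$, by (H1) and H\"older's inequality. For a fixed Hermitian tuple $\Delta$, translation invariance of $dX$ gives $\langle e^{-N(E(X-\Delta)-E(X))/T}\rangle=1$. Hence
\begin{equation}\label{shift}
\PP\big(E(X)-E(X-\Delta)\ge Tz\big)\le e^{-Nz}.
\end{equation}

(i) \emph{Perturbations of rank one.} Let $\Delta$ have one non-zero component, $\pm\sqrt T\,vv^*$, where $v$ runs over a $\frac14$-net of the unit sphere with at most $9^{2N}$ points. The remainder in the first-order Taylor formula for $E$ is at most $CT(1+\|X\|)^{\nu-2}$. By \eqref{shift}, outside an event of probability $2me^{-N(z-5)}$,
\[
\|\nabla(V+TW)(X)\|\le C\sqrt T\,\big(z+(1+\|X\|)^{\nu-2}\big).
\]
For small $T$, (H1) now gives $\|X\|^{\nu-1}\le C(1+z)$. This proves the moment bound. Taking $z=7$, we may assume from now on that
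\begin{equation}\label{grad}
\|X\|\le\kappa,\qquad\|\nabla V(X)\|\le C\sqrt T,
\end{equation}
with $\kappa$ independent of $T$.

(ii) \emph{Perturbations of any rank.} A bounded Hermitian matrix of rank at most $\ell$ is $QBQ^*$, with $Q$ an $N\times\ell$ contraction and $B$ a bounded Hermitian $\ell\times\ell$ matrix. The bounded tuples of rank at most $\ell$ therefore have a $T$-net in operator norm, consisting of tuples of rank at most $\ell$, with at most $(C/T)^{3m\ell N}$ elements. Passing to the nearest element changes $E(X-\Delta)$ by at most $C\ell T$. Apply \eqref{shift} with $z=C\ell\log\frac1T$ and sum over $\ell$. Outside an event of probability $Ce^{-N}$,
\begin{equation}\label{opt}
E(X)-E(X-\Delta)\le C\,T\log\tfrac1T\;\rank\Delta
\end{equation}
for all Hermitian $\Delta$ obeying the norm bound of Lemma \ref{stab}. The rest of the argument is deterministic.

(iii) \emph{Weak defects are controlled by strong ones.} Apply Lemma \ref{stab} at a level $\eta\le\bar\eta$, and put $\rho=\rho(\eta)$. If $X_0$ has a zero block, then $\rho\ge1$, so compressing to the complement of that block makes errors of rank $O(\rho)$ only. Taylor's formula gives
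\[
\nabla V(X)=\sH Y+O(\eta^2;\rho),\qquad R(X)=\sL Y+O(\eta^2;\rho).
\]
By \eqref{kernels} and \eqref{grad},
\[
R(X)=\sL\sH^+\nabla V(X)+O(\eta^2;\rho)=O(\sqrt T+\eta^2;\rho).
\]
Thus, for some $C_1\ge1$,
\begin{equation}\label{square}
\rho\big(C_1(\sqrt T+\eta^2)\big)\le C_1\rho(\eta),\qquad \eta\le\bar\eta .
\end{equation}
Set $\delta=\min(\bar\eta,\frac1{4C_1})$, $\eta_0=\delta$ and $\eta_{j+1}=2C_1\eta_j^2$. Then $2C_1\eta_j\le2^{-2^j}$. As long as $\eta_j^2\ge\sqrt T$, eq.~\eqref{square} gives $\rho(\eta_{j+1})\le C_1\rho(\eta_j)$. After $O(\log\log\frac1T)$ steps we have $\eta_j^2<\sqrt T$, and one more application yields
\begin{equation}\label{polylog}
\rho(2C_1\sqrt T)\le(\log\tfrac1T)^C\rho(\delta).
\end{equation}

(iv) \emph{Removing the defects.} Apply Lemma \ref{stab} at $\eta=2C_1\sqrt T$. Then $\|Y\|\le C_0\sqrt T$, and $\ell=\rank\Delta\le(\log\frac1T)^C\rho(\delta)$. The mixed second derivative of $\Tr V$ in the directions $Y$ and $\Delta$ is at most $C\|Y\|\ell$. Consequently
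\[
E(X)-E(X-\Delta)=\Tr V(X_0+\Delta)-\Tr V(X_0)+O(\sqrt T\,\ell).
\]
Since $\|R(X_0+\Delta)-R(X)\|\le C\sqrt T\le\delta/2$, the matrices $R_j(X_0+\Delta)$ have at least $\rho(\delta)$ singular values above $\delta/2$. By (H2), $\Tr V(X_0+\Delta)\ge c\rho(\delta)$. Comparison with \eqref{opt} gives
\[
c\rho(\delta)\le\Tr V(X_0)+C\sqrt T(\log\tfrac1T)^C\rho(\delta).
\]
For small $T$ the last term is absorbed, and
\[
\rho(\delta)\le C\Tr V(X_0)=C\,(N\bmod d)\,V(0).
\]
If $d$ divides $N$, then $\rho(\delta)=0$ and so $\ell=0$. Otherwise $\rho(\delta)\le C$, and $\rho(\delta)\ge1$ by Lemma \ref{stab}.
\end{proof}

\section{Fixed Filling}

In this section and the next, $d$ divides $N$. A Hermitian tuple is \emph{normal} at a vacuum if it is orthogonal to $\Ran\sD$. The next lemma, proved in Appendix B, provides coordinates near the vacua which are uniform in $N$.

\begin{lemma}\label{tube}
There are $\delta_1,\delta_2,C>0$, independent of $N$, such that the following holds. If $X$ is Hermitian and $\|X-X_0\|\le\eta\le\delta_1$ for a vacuum $X_0$, then $X=X_0'+Y$, with $X_0'$ conjugate to $X_0$, $Y$ normal at $X_0'$, and $\|Y\|\le C\eta$. No tuple has two different decompositions into a vacuum and a normal tuple of norm at most $\delta_2$.
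\end{lemma}

For each pair $(a,b)$ choose a basis $(f_e)$ of $(\Ran\sD_{ab})^\perp\subset\Mat(d_a,d_b)^m$ which is orthonormal for the form $\sH_{ab}$. This is possible by \eqref{kernels}. Regard $e$ as an edge from $a$ to $b$. We arrange that $f_e^*=f_{\bar e}$ for a reversed edge $\bar e$, with $\bar e=e$ when $a=b$. The normal tuples at $A(n)$ are
\begin{equation}\label{Y}
Y=\sqrt T\sum_ef_e\otimes y_e,\qquad y_e\in\Mat(n_a,n_b),\quad y_{\bar e}=y_e^*.
\end{equation}
Let $\Omega_n$ be the set of unitary conjugates of $A(n)+Y$ with $\|y\|\le K$. We fix $K$ large and then take $T$ small. By Lemma \ref{tube} the sets $\Omega_n$ are disjoint, and $\Omega_n$ contains every Hermitian tuple within $2C_0\sqrt T$ of a vacuum with filling $n$. By Theorem \ref{loc} their union $\Omega$ has probability at least $1-Ce^{-N}$. This defines the random filling $n$; off $\Omega$ we set $n=0$.

Put $\eps=n/N$, so that $\sum_a d_a\eps_a=1$. Let $\cO$ be the closed ball in this hyperplane with centre
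\[
\eps^0_a=d_a\Big/\sum_bd_b^2
\]
and radius $\frac12\min_a\eps_a^0$. Finally define
\[
Z(n)=\int_{\Omega_n}e^{-NE/T}dX,\qquad c_N=\Vol U(N)\,(2\pi T/N)^{(m-1)N^2/2},
\]
where $\Vol U(N)=(2\pi)^{N(N+1)/2}/\prod_{j<N}j!$.

\begin{theorem}\label{fixed}
Assume (H1) and (H2), and let $T$ be small. There are analytic functions $F_g(\eps)$, $\tau_\eps(P)$ and $\mathcal C_\eps(P,P')$ on $\cO$ such that the following holds uniformly for $\eps=n/N\in\cO$.

(a) For each $G\ge0$,
\[
\log\frac{Z(n)}{c_N}=-\frac k{12}\log N+\sum_{g=0}^GN^{2-2g}F_g(\eps)+O(N^{-2G}).
\]
The function $F_0(\eps)+\frac12|\eps|^2\log\frac1T$ is bounded in $C^3(\cO)$, uniformly in $T$.

(b) Conditionally on $\Omega_n$, the joint moments of the variables $\Tr P(X)-N\tau_\eps(P)$, for self-adjoint $P$, are within $O(1/N)$ of those of a centred Gaussian family with covariance $\mathcal C_\eps$. For fixed $\eta>0$ and large $N$, the conditional probability that $|\tr P-\tau_\eps(P)|>\eta$ is at most $e^{-c_\eta N^2}$.

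(c) $\mathcal C_\eps(P,P')=O(T)$, and $\tau_\eps(P)=\sum_a\eps_a\Tr P(A_a)+O(\sqrt T)$ in $C^2(\cO)$.
\end{theorem}

\begin{proof}
(i) \emph{Gauge fixing.} Use the coordinates $X=u(A(n)+Y)u^*$. Relative to the volume of the orbit times $dY$, their Jacobian is the determinant on $\Mat(N,N)$ of
\[
h\mapsto h+\sD^+([Y_i,h])_i.
\]
We expand its logarithm as a power series in $Y$. The map $\sD^+$ is elementary, and the trace of $h\mapsto BhB'$ is $\Tr B\Tr B'$. The term of order $j$ is therefore a combination of products of two traces of words in $y$. Its coefficients are independent of $n$, and their absolute values sum to at most $(C\sqrt T)^j$.

Let $\cA$ be the algebra spanned by the paths $w$ formed from the edges $e$, including a path $1_a$ of length zero at each vertex. We write $\tr w=N^{-1}\Tr w(y)$. Thus $\tr1_a=\eps_a$, open paths have trace zero, and $|\tr w|\le K^{|w|}$. Let $\cA_r$ be the completion of $\cA$ for the norm
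\[
\Big\|\sum c_ww\Big\|_r=\sum|c_w|r^{|w|}.
\]
Tensors are normed in the same way, using the total length. A single trace can be written as a double trace because $\tr\sum_ad_a1_a=1$. It follows that the weight, with the Jacobian included, is $\exp(-N\sum_an_a\Tr W(A_a)-\phi_1)$, where
\begin{equation}\label{phi}
\phi_t(y)=\frac N2|y|^2+tN^2(\tr\otimes\tr)U,\qquad|y|^2=\sum_e\Tr y_ey_{\bar e}.
\end{equation}
The symmetric tensor $U$ is independent of $N$ and $n$, and $\|U\|_{8K}\le C_K\sqrt T$.

The stabilizer of $A(n)$ is $\prod_a1_{d_a}\otimes U(n_a)$, and the normal space has real dimension $(m-1)N^2+|n|^2$. Collecting the volume of the orbit and the Gaussian normalization, we obtain
\begin{equation}\label{exact}
Z(n)=c_N\,T^{|n|^2/2}\,e^{q(n)-N\sum_an_a\Tr W(A_a)}
\prod_a\frac{(2\pi/N)^{n_a^2/2}}{\Vol U(n_a)}\;\mathcal I(n).
\end{equation}
Here, with $\det'$ the product of the non-zero eigenvalues,
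\[
q(n)=\frac12\sum_{a,b}n_an_b\log\frac{\det'(\sD_{ab}^*\sD_{ab})}{\det'\sH_{ab}}-\frac12\sum_an_a^2\log d_a,
\qquad
\mathcal I(n)=\frac{\int_{\|y\|\le K}e^{-\phi_1}dy}{\int e^{-\phi_0}dy}.
\]
For the rest of the proof, averages refer to the weight $e^{-\phi_t}$ on $\|y\|\le K$, with $0\le t\le1$ and $\eps\in\cO$.

(ii) \emph{Concentration.} The second derivative of $N^2\tr w\tr w'$ along a unit vector is at most $Nl^2K^l$, where $l=|w|+|w'|$. So $\phi_t''\ge N/2$ for small $T$. For such a weight on a convex set, every $1$-Lipschitz function $f$ obeys \cite{L}
\begin{equation}\label{conc}
\PP(|f-\langle f\rangle|>z)\le2e^{-Nz^2/4}.
\end{equation}
The function $\tr w$ has Lipschitz constant at most $|w|K^{|w|}N^{-1/2}$. Hence, for $f\in\cA_{2K}$, the $L^p$ norm of $\tr f-\langle\tr f\rangle$ is at most $C_p\|f\|_{2K}/N$.

The wall $\|y\|=K$ is rarely approached. The divergence theorem gives $\langle y\cdot\nabla\phi_t\rangle\le mN^2$, while $y\cdot\nabla\phi_t\ge N|y|^2-N^2$. Thus $\langle|y|^2\rangle\le(m+1)N$. By invariance under $\prod U(n_a)$, the matrix $\langle y_e\rangle$ is zero or scalar, so $\|\langle y_e\rangle\|^2\le(m+1)/\min_a\eps_a$. Now apply \eqref{conc} to the matrix elements of $y_e$ between the vectors of a net. We get $\|y\|\le K_0$ with probability $1-Ce^{-N}$, where $K_0$ is independent of $K$ and $T$. We take $K\ge2K_0$.

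(iii) \emph{Loop equations.} Define
\[
\partial_ew=\sum_{w=w_1ew_2}w_1\otimes w_2,\qquad \nabla_ew=\sum_{w=w_1ew_2}w_2w_1,
\]
and, for $|w|\ge1$,
\[
Bw=\frac1{|w|}\sum_e\Big(\partial_e\nabla_{\bar e}w-2t\,(\nabla_{\bar e}w\otimes1)\,(\nabla_e\otimes\mathrm{id})U\Big),
\qquad
\Gamma(w,f)=\frac1{|w|}\sum_e\nabla_{\bar e}w\,\nabla_ef .
\]
Set $B1_a=0$ and $\Gamma(1_a,\cdot)=0$, and extend linearly. For $2K\le r'<r\le4K$, the map $B$ is bounded from $\cA_r$ to $\cA_{r'}\otimes\cA_{r'}$, and $\Gamma$ is bounded from $\cA_r\times\cA_r$ to $\cA_{r'}$.

Integrate by parts along the vector field $\dot y_e=\nabla_{\bar e}w/|w|$. For $|w|\ge1$ this gives
\begin{equation}\label{loop}
\Big\langle\big(\tr w-(\tr\otimes\tr)Bw\big)\prod_j\tr f_j\Big\rangle
=\frac1{N^2}\sum_j\Big\langle\tr\Gamma(w,f_j)\prod_{i\ne j}\tr f_i\Big\rangle+O(e^{-cN}).
\end{equation}
To avoid boundary terms we have inserted a Lipschitz cutoff equal to $1$ for $\|y\|\le K/2$ and to $0$ at the wall. By (ii), the resulting error is at most $Ce^{-cN}\|w\|_{2K}\prod_j\|f_j\|_{2K}$.

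(iv) \emph{The planar solution.} Give linear functionals on $\cA$ the norm
\[
\|\sigma\|_*=\sup_w|\sigma(w)|\,(1+|w|)^2K^{-|w|}.
\]
If $|w|=l$, the first part of $Bw$ has coefficients of total size at most $1$ in each bidegree $(i,j)$ with $i+j=l-2$. Also
\[
\sum_{i+j=l-2}(1+i)^{-2}(1+j)^{-2}\le C(1+l)^{-2}.
\]
In the second part of $Bw$, the first tensor factor has length at least $l-1$. It follows that the bilinear map $(\sigma,\sigma')\mapsto(\sigma\otimes\sigma')B$ has norm at most $C(K^{-2}+\|U\|_{2K})$. This is less than $\frac1{12}$ for $K$ large and $T$ small.

Let $\sigma_\eps(1_a)=\eps_a$, and let $\sigma_\eps$ vanish on all other paths. By contraction, the equation
\begin{equation}\label{planar}
\tau=\sigma_\eps+(\tau\otimes\tau)B
\end{equation}
has a unique solution with $\|\tau\|_*\le3$. It is continuous in $t$ and analytic in the complex polydisc $|\eps_a|<2$.

Suppose that $|\sigma(w)|\le3K^{|w|}$ for all $w$, and that $2K\le r\le4K$. Since $\sum_{i+j=l-2}K^ir^j\le2r^{l-2}$, the operators $(\sigma\otimes\mathrm{id})B$ and $(\mathrm{id}\otimes\sigma)B$ on $\cA_r$ have norm at most
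\begin{equation}\label{small}
C(K^{-2}+\|U\|_{8K})\le\tfrac14 .
\end{equation}
In particular
\[
S=\big(1-(\tau\otimes\mathrm{id}+\mathrm{id}\otimes\tau)B\big)^{-1}
\]
exists on $\cA_r$ and is analytic in $\eps$.

(v) \emph{The expansion.} Put $\zeta=\tr-\tau$, which vanishes on every $1_a$, and set
\[
\mu_l(f_1,\dots,f_l)=\Big\langle\prod_i\zeta(f_i)\Big\rangle,\qquad\mu_0=1.
\]
Subtract \eqref{planar} from \eqref{loop} with no factors $f_j$, and use (ii). For $2K<r\le4K$ we find
\[
\mu_1(f)=\mu_1\big((\tau\otimes\mathrm{id}+\mathrm{id}\otimes\langle\tr\rangle)Bf\big)+O(N^{-2}\|f\|_r).
\]
By \eqref{small}, $\mu_1=O(N^{-2})$. With (ii) this gives $\mu_l=O(N^{-l})$ as a multilinear form on $\cA_r$.

Equation \eqref{loop} remains true with $\zeta(f_j)$ in place of the factors $\tr f_j$. Applying it to $Sf_1$, we obtain, up to $O(e^{-cN})$,
\begin{align}
\mu_l(f_1,\dots,f_l)={}&\mu_{l+1}(BSf_1,f_2,\dots,f_l)\nonumber\\
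&+\frac1{N^2}\sum_{j\ge2}\Big[\tau\big(\Gamma(Sf_1,f_j)\big)\,\mu_{l-2}(\cdots)+\mu_{l-1}\big(\Gamma(Sf_1,f_j),\cdots\big)\Big].\label{rec}
\end{align}
The dots stand for the $f_i$ with $i\ne1,j$.

Assign the weight $2g+l$ to a term $N^{-2g}\mu_l$. Substitution of \eqref{rec} either raises the weight by one, or preserves it and lowers $l$ by two. After finitely many substitutions, every term either has $l=0$ or has weight above a prescribed bound. Only finitely many decreases of $r$ are needed, and they can be made inside $(2K,4K]$. Thus each $\mu_l$ has an asymptotic expansion in powers of $N^{-2}$, with coefficients analytic in $\eps$, uniformly in $t$. To leading order, \eqref{rec} is Wick's recursion for $N^l\mu_l$ with covariance $\tau(\Gamma(Sf,f'))$. The error is $O(1/N)$.

Substituting \eqref{Y} in a polynomial $P$ gives $\tr P(X)=\tr\widehat P$. Here $\widehat P\in\cA$ equals $\sum_a\Tr P(A_a)\,1_a$ plus paths of positive length with coefficients $O(\sqrt T)$. At $t=1$ define
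\[
\tau_\eps(P)=\tau(\widehat P),\qquad\mathcal C_\eps(P,P')=\tau\big(\Gamma(S\widehat P,\widehat{P'})\big).
\]
Part (b) follows from the Wick recursion and \eqref{conc}. Part (c) follows from Cauchy's estimates, because $S1_a=1_a$ and $\Gamma$ vanishes if either argument is $1_a$.

Finally,
\[
\log\mathcal I(n)=-N^2\int_0^1\big[(\tau\otimes\tau)U+2\mu_1((\tau\otimes\mathrm{id})U)+\mu_2(U)\big]dt+O(e^{-cN}).
\]
This has an expansion in the powers $N^{2-2g}$. Its leading coefficient is $O(\sqrt T)$ on the polydisc. Stirling's series for the Barnes function gives
\[
\log\frac{(2\pi/N)^{n_a^2/2}}{\Vol U(n_a)}\sim N^2\Big(\frac{\eps_a^2}2\log\eps_a-\frac34\eps_a^2\Big)-\frac1{12}\log n_a+\sum_{g\ge1}b_gn_a^{2-2g},
\]
with absolute constants $b_g$. Inserting both expansions in \eqref{exact} proves (a).
\end{proof}

\section{The Sum over Fillings, The Correlator}

On the hyperplane $\sum d_a\eps_a=1$ we have $|\eps|^2=|\eps^0|^2+|\eps-\eps^0|^2$. By Theorem \ref{fixed}(a), for small $T$ the function $F_0$ is strictly concave on $\cO$ and has an interior maximum $\eps^*$. Let $Q=-F_0''(\eps^*)$, a quadratic form on $\{x:\sum d_ax_a=0\}$. Then
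\begin{equation}\label{planch}
\eps^*_a=\frac{d_a}{\sum_bd_b^2}+O\Big(\frac1{\log(1/T)}\Big),\qquad Q(x)=\big(\log\tfrac1T+O(1)\big)|x|^2 .
\end{equation}
From now on $\tau$, $\partial_a\tau$ and $\mathcal C$ denote $\tau_\eps$, $\partial\tau_\eps/\partial\eps_a$ and $\mathcal C_\eps$ at $\eps^*$. Put
\[
\Theta_N=\sum_{n\in\mathbb Z^k,\ \sum d_an_a=N}e^{-Q(n-N\eps^*)/2}.
\]
Let $\xi_N$ be the discrete Gaussian vector which takes the value $n-N\eps^*$ with probability $e^{-Q(n-N\eps^*)/2}/\Theta_N$. Let $\mathcal G$ be an independent centred Gaussian family with covariance $\mathcal C$. Fix self-adjoint polynomials $P_a$ with $\Tr P_a(A_b)=\delta_{ab}$.

\begin{theorem}\label{sum}
Assume (H1) and (H2), let $T$ be small, and let $N\to\infty$ through multiples of $d$.

(a) The partition function satisfies
\[
Z_N=c_N\,N^{-k/12}\,e^{N^2F_0(\eps^*)+F_1(\eps^*)}\big(\Theta_N+O(1/N)\big).
\]

(b) The total variation distance between the laws of $n-N\eps^*$ and $\xi_N$ tends to zero.

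(c) For finitely many self-adjoint polynomials $P$, the joint moments and the joint characteristic function of the variables $\Tr P(X)-N\tau(P)$ differ by $o(1)$ from those of
\[
\mathcal G(P)+\sum_a\partial_a\tau(P)\,\xi_{N,a}.
\]
In particular the smoothed correlator is given by \eqref{main}, and $\langle n_an_b\rangle_c$ is the covariance of $\xi_N$ up to $o(1)$.

(d) If $k\ge2$, the vector $(\Tr P_a-N\tau(P_a))_a$ is tight but has no limit law.
\end{theorem}

\begin{proof}
For every filling, \eqref{exact} and the bound $\prod_{j<n_a}j!\le N^{n_a^2/2}$ give
\[
Z(n)\le c_N\exp\Big(N^2\big(C-\tfrac12|\eps|^2\log\tfrac1T\big)\Big).
\]
Compare this with Theorem \ref{fixed}(a) at a filling within $O(1)$ of $N\eps^0$. For small $T$, the fillings with $\eps\notin\cO$ have total relative weight at most $e^{-N^2}$.

For $\eps\in\cO$ write $x=n-N\eps^*$. Then
\[
N^2F_0(\eps)+F_1(\eps)=N^2F_0(\eps^*)+F_1(\eps^*)-\tfrac12Q(x)+O\big((|x|+|x|^3)/N\big).
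\]
Strict concavity also bounds the left side by $N^2F_0(\eps^*)-c|x|^2+O(1)$. The vectors $x$ run over a translate of a fixed lattice of full rank in the hyperplane. Hence $\Theta_N$ is bounded above and below, and
\begin{equation}\label{tail}
\PP(\Omega_n\mid\Omega)=O(e^{-c|x|^2}),\qquad \eps\in\cO.
\end{equation}
Summing over $n$ and using Theorem \ref{loc} proves (a) and (b).

On $\Omega_n$ we have
\[
\Tr P-N\tau(P)=\big(\Tr P-N\tau_\eps(P)\big)+\sum_a\partial_a\tau(P)\,x_a+O(|x|^2/N).
\]
Theorem \ref{fixed}(b) and \eqref{tail} give the joint moments, including those of $x$. The complement of $\Omega$ contributes nothing, since it has exponentially small probability and $\|X\|$ has bounded moments. Every subsequential limit has Gaussian tails and is determined by its moments. This proves (c).

By Theorem \ref{fixed}(c), the map $x\mapsto(\sum_b\partial_b\tau(P_a)x_b)_a$ is injective for small $T$. If the vector in (d) converged in law, we could divide characteristic functions by that of $\mathcal G$ and conclude that $\xi_N$ converges in law. But $e^{2\pi i\xi_{N,1}}=e^{-2\pi iN\eps_1^*}$, and $0<d\eps^*_1<1$ when $k\ge2$. This sequence does not converge along the multiples of $d$.
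\end{proof}

Some comments follow.

(i). The functional $\tau$ and the covariance $\mathcal C$ are computed from convergent series, by iterating \eqref{planar} and expanding $S$. The loop equations give $\mathcal C$ for any filling. They do not give the second term of \eqref{main}.

(ii). By \eqref{planch}, well $a$ occupies a fraction of the $N$ dimensions which tends to $d_a^2/\sum_bd_b^2$ as $T\to0$. If the wells are the irreducible representations of a finite group, this is the Plancherel measure. It maximizes $1-|\eps|^2$, which is the free entropy dimension of $\mathfrak A$ computed by Jung \cite{J}.

(iii). For one matrix and two wells, the second term of \eqref{main} has rank one. This is the term by which \cite{BDE} explained the constant of \cite{BD}.

\section{Symmetric Wells, Odd and Even $N$}

The size $N$ can enter in two ways. The wells may be unable to share the dimensions equally, or they may be unable to fill them.

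\begin{theorem}\label{parity}
Assume (H1) and (H2), and let $T$ be small.

(a) Suppose that a group of orthogonal substitutions of $(x_1,\dots,x_m)$ preserves $\Tr V$ and $\Tr W$ and permutes the wells transitively, up to equivalence. Fix $s$ with $0\le s<k$. Along the multiples $N$ of $d$ with $N/d\equiv s \pmod k$, all the correlators \eqref{main} converge, and
\[
\lim\ \langle(\Tr P_a)^2\rangle_c=\frac sk\Big(1-\frac sk\Big)+O(\sqrt T).
\]

(b) With no symmetry assumption, $\tr P(X)\to\tau(P)$ in probability for every $P\in\mathcal P$, as $N\to\infty$ through all integers.

(c) If $d>1$, the norm $\|\sum_jR_j^*R_j(X)\|$ has no limit. With probability tending to one it is at most $CT$ when $d$ divides $N$, and at least $\delta^2$ otherwise.
\end{theorem}

\begin{proof}
(a) All $d_a$ equal $d$. By Theorem \ref{loc} and Lemma \ref{tube}, the law of $n$ is invariant under the group up to an exponentially small error. Hence $\eps^*_a=1/(kd)$, the law of $\xi_N$ depends only on $s$, and $\langle\xi_{N,a}\rangle=0$.

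Write $\xi_{N,a}=j_a-s/k$, with integers $j_a$ of sum $s$. The quantity $|\xi_N|^2$ is minimal exactly when every $j_a$ is $0$ or $1$. Otherwise it is larger by at least $2$. By \eqref{planch}, these other vectors contribute $O(T)$ to the total probability and to the first two moments. Since $\langle j_a\rangle=s/k$, the variance of $j_a$ is $\frac sk(1-\frac sk)+O(T)$. Now use \eqref{main} and Theorem \ref{fixed}(c).

(b) Multiples of $d$ are covered by Theorem \ref{sum}. Let $N=N'+s$, where $d$ divides $N'$ and $0<s<d$. We integrate out $s$ rows and columns.

Take the decomposition of Theorem \ref{loc}. There is a unitary $u$ with $\rank(u-1)\le2s$ which moves the zero block of $X_0$ to the last $s$ coordinates. Absorb $X_0-uX_0u^*$ into $\Delta$, whose rank stays bounded. Then replace $\Delta$ by an element $\Delta'$ of a $T$-net of bounded rank and cardinality $e^{O(N)}$. With probability $1-Ce^{-N}$ we obtain $X\in\Delta'+\mathcal S$ for some $\Delta'$. Here $\mathcal S$ is the set of Hermitian tuples whose upper $N'\times N'$ block $X'$ belongs to the set $\Omega$ for size $N'$, and whose last $s$ rows have Euclidean norm at most $1$.

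On $\mathcal S$, and on each of its translates by $\Delta'$,
\[
NE(X)=N'E(X')+O(N),\qquad\tr P(X)=\frac1{N'}\Tr P(X')+O(1/N).
\]
Bound $Z_N$ below by the integral over $\mathcal S$. Since $\mathcal S$ is a product set, the volume of the last rows cancels. Therefore
\[
\PP_N\big(|\tr P-\tau(P)|>\eta\big)\le Ce^{-N}+e^{O(N)}\,\PP_{N'}\big(|\tr P-\tau(P)|>\eta/2\ \big|\ \Omega\big).
\]
The last probability is at most $e^{-c_\eta N^2}$. This follows from \eqref{tail}, from the bound for fillings outside $\cO$, and from Theorem \ref{fixed}(b).

(c) This follows at once from Theorem \ref{loc}.
\end{proof}

For $V=(x^2-1)^2$ and $W=0$, part (a) is the odd--even effect of \cite{BD} for deep wells. For the two-matrix potential \eqref{Vm} with $W=0$, the correlator depends on $N$ modulo $4$. The variance of $\Tr P_a$ tends to $0,\frac3{16},\frac14,\frac3{16}$ in the four residue classes, up to $O(\sqrt T)$.

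For the potential \eqref{Vp} there is one well, and the fluctuations are Gaussian along even $N$. For odd $N$ the planar limit is the same, but the spectrum of $V_+(X,Y)$ has outliers at a distance of order one. This persists for every self-adjoint $W$ of degree at most four once $T$ is small, so it requires no symmetry or tuning.

\section{Conclusion}

At low temperature, the picture known for one matrix with several cuts holds for any number of interacting matrices whose potential satisfies (H1) and (H2). Cuts are replaced by irreducible representations, and numbers of eigenvalues by multiplicities.

Within this class the two questions taken from \cite{BD} have definite answers. The planar limit is unique, so it inherits every symmetry of the weight. The imbalance between symmetric wells is of order one and appears in the connected correlator. Removing finitely many rows and columns changes weights by $e^{O(N)}$, which is accurate enough to transfer the planar limit from one $N$ to the next. The correlator and the operator norms do not transfer, as Theorem \ref{parity} shows.

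Three cases are not covered: temperatures of order one, continuous families of wells such as those of the pure commutator model, and the fluctuation law when $d$ does not divide $N$. The last would require a description of the defects of least energy.

\appendix
\section*{Appendix A}

We prove Lemma \ref{stab}. For $\rho=0$ it is the classical stability of matrix units \cite{Gl}, and we keep track of the rank in that argument. Write $\rho=\rho(\eta)$, and write $B\approx B'$ if $B-B'=O(\eta;\rho)$. This relation is preserved by sums and by multiplication with bounded matrices. Every fixed $f\in I$ satisfies $f(X)\approx0$.

Choose polynomials $e^a_{ij}$ which map to the matrix units of $\mathfrak A$, with $e^a_{11}$ self-adjoint. Let $J_a$ be the spectral projection of $e^a_{11}(X)$ on $[\frac12,\infty)$. We have $(e^a_{11})^2-e^a_{11}\in I$ and $|1_{[1/2,\infty)}(z)-z|\le2|z^2-z|$. Hence $J_a\approx e^a_{11}(X)$.

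Put $n_a=\rank J_a$ and $N'=\sum d_an_a$. With $(v_j)$ the standard basis of $\mathbb C^{d_a}$, define
\[
M:\bigoplus_a\mathbb C^{d_a}\otimes\Ran J_a\to\mathbb C^N,\qquad M(v_j\otimes\psi)=e^a_{j1}(X)\psi .
\]
The relations among the matrix units hold modulo $I$, so
\[
M^*M\approx1,\qquad MM^*\approx1,\qquad X_iM\approx MA(n)_i .
\]
For small $\bar\eta$ the first two relations give $|N-N'|\le C\rho$. If $\rho=0$, then $N=N'$ is a multiple of $d$.

Suppose that $\rho\ge1$. Every sufficiently large multiple of $d$ is a sum of numbers $d_a$. We can therefore delete and add $O(\rho)$ irreducible blocks, and append a zero block, so as to turn $A(n)$ into a padded vacuum $A'$ of size $N$. Delete the corresponding columns of $M$ and append zero columns. The three relations persist. If $\rho=0$, take $A'=A(n)$.

Now $M$ is square. The unitary factor $u$ in its polar decomposition satisfies $u\approx M$, because $|1-z|\le|1-z^2|$ for $z\ge0$. Hence $X\approx X_0=uA'u^*$. Each Hermitian matrix $X_i-X_{0,i}$ is bounded and has at most $C\rho$ eigenvalues of modulus greater than $C\eta$. Splitting its spectrum at that level defines $Y_i$ and $\Delta_i$. \qed

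\section*{Appendix B}

We prove Lemma \ref{tube}. For existence, consider the map
\[
h\mapsto h-\sD^+\big(e^{-h}Xe^h-X_0\big)
\]
on the anti-Hermitian elements of $\Ran\sD^+$. On this space $\sD^+\sD h=h$. The map therefore has norm at most $C\eta$ at $h=0$, and its derivative has norm at most $C(\eta+\|h\|)$. For small $\delta_1$ it is a contraction of a ball of radius $O(\eta)$. At its fixed point, $e^{-h}Xe^h-X_0$ is normal at $X_0$. Take $X_0'=e^hX_0e^{-h}$.

For uniqueness, suppose that $X_0+Y=X_0'+Y'$, and put $B=X_0'-X_0=Y-Y'$. Let $\Pi=\sD\sD^+$ be the tangent projection at $X_0$, and let $\Pi'$ be the one at $X_0'$.

The gradient $\nabla V$ vanishes at both vacua, so $|\sH B|\le C\|B\||B|$. By \eqref{kernels} we have $1-\Pi=\sH^+\sH$. Thus
\[
|(1-\Pi)B|\le C\delta_2|B|.
\]
Also $\Pi B=(\Pi'-\Pi)Y'$. The two projections are given by the same polynomials, evaluated at $X_0'$ and at $X_0$. Hence
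\[
|\Pi B|\le C\|Y'\||B|\le C\delta_2|B|.
\]
For small $\delta_2$ these inequalities force $B=0$. \qed

\begin{thebibliography}{99}
\bibitem{AJM} J. Ambj\o rn, J. Jurkiewicz and Yu. Makeenko, \emph{Phys. Lett.} {\bf B251} (1990) 517.
\bibitem{BZ} E. Br\'ezin and A. Zee, \emph{Nucl. Phys.} {\bf B402} (1993) 613.
\bibitem{BD} E. Br\'ezin and N. Deo, \emph{Smoothed correlators for symmetric double-well matrix models: some puzzles and resolutions}, arXiv preprint (May 1998).
\bibitem{AA} G. Akemann and J. Ambj\o rn, \emph{J. Phys.} {\bf A29} (1996) L555.
\bibitem{BZJ} E. Br\'ezin and J. Zinn-Justin, \emph{Phys. Lett.} {\bf B288} (1992) 54.
\bibitem{BDE} G. Bonnet, F. David and B. Eynard, \emph{J. Phys.} {\bf A33} (2000) 6739.
\bibitem{E} B. Eynard, \emph{JHEP} {\bf 03} (2009) 003.
\bibitem{P} L. Pastur, \emph{J. Math. Phys.} {\bf 47} (2006) 103303.
\bibitem{S} M. Shcherbina, \emph{J. Stat. Phys.} {\bf 151} (2013) 1004.
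\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of $\beta$ matrix models in the multi-cut regime}, arXiv:1303.1045.
\bibitem{BGK} G. Borot, A. Guionnet and K. Kozlowski, \emph{Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction}, \emph{Int. Math. Res. Not.} (2015).
\bibitem{BGG} G. Borot, V. Gorin and A. Guionnet, \emph{Macroscopic asymptotics in discrete beta-ensembles and random tilings}, arXiv:2601.16377.
\bibitem{GM} A. Guionnet and \'E. Maurel-Segala, \emph{ALEA} {\bf 1} (2006) 241; \emph{Ann. Probab.} {\bf 35} (2007) 2160.
\bibitem{M} \'E. Maurel-Segala, \emph{High order expansion of matrix models and enumeration of maps}, arXiv:math/0608192.
\bibitem{GS} A. Guionnet and D. Shlyakhtenko, \emph{Geom. Funct. Anal.} {\bf 18} (2009) 1875.
\bibitem{FG} A. Figalli and A. Guionnet, \emph{Acta Math.} {\bf 217} (2016) 81.
\bibitem{GMlow} A. Guionnet and \'E. Maurel-Segala, \emph{Matrix models at low temperature}, arXiv:2210.05239.
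\bibitem{DGKV} R. Dijkgraaf, S. Gukov, V. Kazakov and C. Vafa, \emph{Phys. Rev.} {\bf D68} (2003) 045007.
\bibitem{L} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society (2001).
\bibitem{J} K. Jung, \emph{Trans. Amer. Math. Soc.} {\bf 355} (2003) 5053.
\bibitem{Gl} J. Glimm, \emph{Trans. Amer. Math. Soc.} {\bf 95} (1960) 318.
\end{thebibliography}

\end{document}
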